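# Instance-Optimal Regret for Bradley–Terry Dueling Bandits with Biased Offline Rewards and a Known Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hybrid dueling bandits, a learner receives possibly biased reward samples and then learns online from pairwise comparisons. He et al. (2025) bound the instance-dependent regret by a sum over all pairs of arms, and their lower bound does not match this sum. We close this gap for the Bradley–Terry model with a unique best arm, bounded utility range, per-arm bias bounds and a known horizon $T$. For fixed utilities, our algorithm has regret at most $\mathcal G((1+o(1))\log T)+O(K^2)$, where $\mathcal G$ is the value of a convex program. The bound is uniform over offline sample sizes and biases, and in its finite-time form the gaps enter the correction only logarithmically. For Gaussian offline rewards, under a non-degeneracy condition, we prove a lower bound with the same leading constant. We also evaluate $\mathcal G$ up to constants. On an explicit family, the earlier bound improves by a factor of order $K^2$ as $T\to\infty$.

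## 1 Introduction

Many systems hold logs of absolute ratings but collect new feedback through comparisons. The logs can reduce online exploration if the learner knows how far the environment may have shifted (Cheung and Lyu, 2024). He et al. (2025) formalized this problem and proposed HybUCB-AR. The instance-dependent part of their main theorem (Theorem 1, in the form of their Eq. (32)) reads

$$
\mathrm{Reg}(T)\le \sum_{i\le j}\frac{\Delta_i+\Delta_j}{2m_{ij}^2}\Big(16\log\big(\sqrt{2K(K+1)}\,T\big)-N_{ij}m_{ij}(m_{ij}-4\omega_{i,j})_+\Big)_++O(1).\tag{1}
$$

Here $\Delta_i$ is the preference gap of arm $i$, $m_{ij}=\max\{\Delta_i,\Delta_j\}$, $N_{ij}$ is an effective offline sample size, and $\omega_{i,j}$ measures the bias of the pair.

In (1), the saving on a pair uses only the logs of its two arms. Yet duels reveal differences of utilities, while logs reveal levels. By dueling a well-logged *anchor* arm, a learner can establish the level of the best arm and then reject many other arms from their logs alone. This suggests the question:

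*How much regret can biased offline rewards save on a given dueling instance?*

In the model of Section 2, our contributions are as follows.

- **Upper bound.** Our algorithm, HybCert, attains the value of an allocation program $\mathcal G$ at a slightly raised information level. The additive term is $O(K^2)$ and contains no inverse gaps (Theorem 1).
- **Lower bound.** For Gaussian logs, every consistent policy pays at least the value of the same program at a lowered level (Theorem 2). Outside degenerate cases, this determines the optimal regret up to $o(\log T)$ (Corollary 1).
- **Form of the saving.** Up to constants, $\mathcal G$ is a knapsack cost for anchors plus one residual term per suboptimal arm (Theorem 3). An example gives the factor $K^2$ and shows that the level in Theorem 1 must grow linearly in $K$ (Proposition 1).

Appendix B compares these results with earlier work and credits the techniques we borrow.

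## 2 Problem Formulation

**Online feedback.** There are $K\ge2$ arms, a known horizon $T\ge3$ and a known range $B\ge1$. The utility vector $\mu$ lies in
$$\Theta=\{\lambda\in\mathbb R^K:|\lambda_i-\lambda_j|\le B\ \text{ for all } i,j\}$$
and has a unique maximizer, labeled arm 1. In round $t$ the learner selects arms $A_1(t),A_2(t)$, possibly equal. Arm $i$ beats arm $j$ with probability $p_{i,j}=\sigma(\mu_i-\mu_j)$, independently of the past, where $\sigma$ is the sigmoid. Put $g_i=\mu_1-\mu_i$, $\Delta_i=\sigma(g_i)-\frac12$, $\Delta_{\min}=\min_{i\ne1}\Delta_i$ and
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\tfrac12\big(\Delta_{A_1(t)}+\Delta_{A_2(t)}\big).$$

**Offline data.** Arm $i$ has a fixed number $N_i\ge0$ of samples. All samples are independent and 1-sub-Gaussian. Those of arm $i$ have mean $\nu_i$ and average $\hat\nu_i$, with $\hat\nu_i=0$ if $N_i=0$. The learner knows finite bounds $V_i\ge|\nu_i-\mu_i|$. Put $N_{ij}=N_iN_j/(N_i+N_j)$, with $0/0=0$. An instance is *Gaussian* if the samples of each arm $i$ are $\mathcal N(\nu_i,1)$.

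**Conventions.** Positive constants $c,C$ depend only on $B$ and may change between occurrences. For example, $cg_i\le\Delta_i\le g_i/4$. For a pair $e=(j,k)$ with $j<k$, write $\Delta_e=(\Delta_j+\Delta_k)/2$, and write $\lambda_e=\lambda_j-\lambda_k$ for a utility vector $\lambda$.

**The allocation program.** Let $d(a,b)$ be the KL divergence between Bernoulli laws with means $\sigma(a)$ and $\sigma(b)$. For pair weights $w\ge0$, define
$$
D_w(\theta,\lambda)=\sum_e w_e\,d(\theta_e,\lambda_e),\qquad I(\lambda)=\frac12\sum_iN_i\big(|\lambda_i-\nu_i|-V_i\big)_+^2 .
$$
Then $J_w(\lambda)=D_w(\mu,\lambda)+I(\lambda)$ is the total evidence against $\lambda$. An *alternative* is a vector $\lambda\in\mathbb R^K$ with $\lambda_i\ge\lambda_1$ for some $i\ne1$. Let $F(w)$ be the infimum of $J_w$ over alternatives, and set
$$
\mathcal G(x)=\min\Big\{\sum_e\Delta_ew_e:\ w\ge0,\ F(w)\ge x\Big\}.\tag{2}
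$$
We call $x$ the *level*. This is the program of Graves and Lai (1997) with an added offline term.

## 3 Dueling Bandits with Offline Absolute Feedback

### 3.1 Algorithm

HybCert estimates the utilities cheaply, finds the cheapest set of duels that should certify a winner, and tests that certificate. Let $C_0,\dots,C_3\ge1$ be sufficiently large constants, and set
$$
\iota=C_0\log(K\log T),\quad\beta=K\iota,\quad\Lambda=\log T+\beta,\quad\eta=(\beta/\Lambda)^{1/3},\quad\kappa=\eta^2\Lambda=\beta/\eta .
$$
Let $\hat I$ be $I$ with $\hat\nu$ in place of $\nu$. The routine $\mathrm{Est}(j,r,n)$ plays $n$ fresh duels of $j$ against $r$, clips the win rate of $j$ to $[\sigma(-B),\sigma(B)]$, and returns its logit.

**Survey at precision $\gamma$.** For the current estimate $\theta$, write $\hat g_j=\max_k\theta_k-\theta_j$. Start from $\theta=0$ and let $n=\lceil\log_2(B/\gamma)\rceil_+$. For $l=n,\dots,1$, put $\gamma_l=2^l\gamma$, choose $r\in\arg\max_k\theta_k$, and update simultaneously
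$$
\theta_r\leftarrow0,\qquad \theta_j\leftarrow\mathrm{Est}\Big(j,r,\Big\lceil\frac{l\iota}{\gamma_l(\hat g_j+\gamma_l)}\Big\rceil\Big)\quad(j\ne r).
$$
Return $\theta$ and, for each $e=(j,k)$, the *price*
$$
\pi_e=\min\Big\{1,\ \hat\Delta_e+C_2\sqrt{\gamma(\hat\Delta_e+\gamma)}\Big\},\qquad \hat\Delta_e=\tfrac12\big(\sigma(\hat g_j)+\sigma(\hat g_k)-1\big).
$$

**Guard.** This elimination routine keeps an active set $A$ and a leader $r\in A$, and stops when $|A|=1$. Phase $k\ge1$ has accuracy $\epsilon_k=B2^{-k}$ and *charge* $(|A|-1)\log(KT)/\epsilon_k$. The leader gets score 0, and each other active arm $j$ gets score $\mathrm{Est}(j,r,\lceil C_1\log(KT)/\epsilon_k^2\rceil)$. A highest scorer becomes leader, and arms more than $2\epsilon_k$ below it are removed.

**Algorithm 1 (HybCert).** To *commit* to $r$ is to play $(r,r)$ in all remaining rounds. Play stops after round $T$.

1. Let $S$ contain each arm $i$ such that $N_{ij}(\hat\nu_j-V_j-\hat\nu_i-V_i)_+^2\le2\log(KT)$ for all $j$. Initialize the guard with $A=S$ and any leader. For $r\in S$, put
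$$\Theta_r=\{\lambda\in\Theta:\lambda_i\ge\lambda_r\text{ for some }i\in S\setminus\{r\}\}.$$
2. For epochs $m=0,1,2,\dots$, perform steps 3–6.
3. Resume the guard for as many phases as keep its total charge at most $\eta2^m$. If only one arm is active, commit to it.
4. Run a fresh survey at precision $\gamma=\kappa2^{-m}$.
5. A *plan* is an arm $r\in S$ together with integer weights $w\ge0$ such that
$$D_w(\theta,\lambda)+\hat I(\lambda)\ge\Lambda_1:=(1+C_3\eta)^2\Lambda\quad\text{for all }\lambda\in\Theta_r.$$
Choose a plan of least price $\sum_e\pi_ew_e$. If no plan has price at most $2^m$, go to the next epoch.
6. Play each pair $e$ exactly $w_e$ times, and let $\mathcal L$ be the log-likelihood of these duels. Commit to $r$ if
$$\mathcal L(\theta)-\mathcal L(\lambda)+\hat I(\lambda)\ge\Lambda\quad\text{for all }\lambda\in\Theta_r.\tag{3}$$

The set $S$ is nonempty because it contains every maximizer of $\hat\nu$.

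### 3.2 Regret Upper Bound

**Theorem 1.** *On every instance of Section 2, HybCert satisfies both of the following bounds.*

*(a) With $\chi=K\log(K\log T)+\log(1/\Delta_{\min})$,*
$$\mathrm{Reg}(T)\le\mathcal G\big(\log T+C\chi^{1/3}\log^{2/3}T+C\chi\big)+CK^2 .$$

*(b) With $\tau_i=(\nu_1-V_1-\nu_i-V_i)_+$ and $U=\{i\ne1:N_{1i}\tau_i^2\le8\log(KT)\}$,*
$$\mathrm{Reg}(T)\le C\sum_{i\in U}\frac{\log(KT)}{\Delta_i}+C.$$

Part (a) is the main result. Part (b) covers the case where $K$ is large compared with $\log T$, and Appendix B.1 compares it with (1).

**Remark 1 (two arms).** For $K=2$, Lemma 1 reduces the alternatives to those with $\lambda_1=\lambda_2$. Minimizing over the common value gives
$$\mathcal G(x)=\frac{\Delta_2}{2d(g_2,0)}\big(x-\tfrac12N_{12}\tau_2^2\big)_+ .$$
For $V=0$ and a small gap, $\mathcal G(\log T)\approx(\log T-8N_{12}\Delta_2^2)_+/(4\Delta_2)$. The corresponding term of (1) is about $(16\log T-N_{12}\Delta_2^2)_+/(2\Delta_2)$.

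### 3.3 Regret Lower Bound

**Definition 1.** Given $T,N,V,B$, a policy is *$R$-consistent* if $\mathrm{Reg}(T)\le R/\Delta_{\min}$ on every Gaussian instance, whichever arm is best.

By Theorem 1(b), HybCert is $CK\log(KT)$-consistent. Call $\nu_j\pm V_j$ the *endpoints* of arm $j$, and let $\rho_0$ be the least distance between endpoints of two different arms.

**Theorem 2.** *Take a Gaussian instance with $\max_ig_i<B$, and put*
$$\rho=\min\Big\{\Delta_{\min},\ B-\max_ig_i,\ \max\big\{\rho_0,(1+\max_iN_i)^{-1/2}\big\}\Big\}.$$
*For $R\ge\log T$, every $R$-consistent policy satisfies*
$$\mathrm{Reg}(T)\ge\mathcal G\big(\log T-2\log(R/\rho)-C\sqrt{\log T}\big).$$

**Corollary 1.** *Fix $K,\mu,\nu,V$ with $\max_ig_i<B$. Let the logs be Gaussian, with sizes that may depend on $T$. Suppose that $\rho_0>0$ or $\max_iN_i\le T^{o(1)}$. Then HybCert has regret $\mathcal G(\log T)+o(\log T)$, and every $T^{o(1)}$-consistent sequence of policies has regret at least $\mathcal G(\log T)-o(\log T)$.*

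This follows from Theorems 1 and 2, because $\mathcal G$ has a Lipschitz constant independent of $N$ (Lemma 2).

### 3.4 The Form of the Saving

Define the slacks $\omega_i^\pm=V_i\pm(\nu_i-\mu_i)\ge0$. For $s\ge0$, let
$$
\mathrm{Cal}(s,x)=\min\Big\{\sum_jg_jn_j:\ 0\le n_j\le N_j,\ \sum_jn_j(s-\omega_j^-)_+^2\ge x\Big\},
$$
$$
\mathrm{Res}(s,x)=\sum_{i\ne1}\frac{\big(x-N_i(g_i-\omega_i^+-s)_+^2\big)_+}{g_i},
$$
where the $n_j$ are real and $\min\emptyset=\infty$. The fractional knapsack $\mathrm{Cal}$ is the cost of certifying that the best utility is at least $\mu_1-s$. Using a logged sample of anchor $j$ costs $g_j$, so the samples of arm 1 are free. The term $\mathrm{Res}$ is the cost of rejecting the other arms afterwards.

**Theorem 3.** *Let $\Phi(x)=\min\big\{\sum_{i\ne1}x/g_i,\ \inf_{s\ge0}[\mathrm{Cal}(s,x)+\mathrm{Res}(s,x)]\big\}$. For every $x>0$,*
$$c\,\Phi(x)\le\mathcal G(x)\le C\,\Phi(3x).$$

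**Proposition 1 (hidden anchor).** *Let $K\ge3$, $0<v\le1/3$ and $N_1=0$. For $j\ge2$, let $N_j=N$, $\nu_j=0$ and $V_j=v$. For each $a\ge2$, consider the Gaussian instance with $\mu_1=2v$, $\mu_a=-v$ and all other utilities equal to $v$.*

*(i) If $0<x\le Nv^2/12$, then $\mathcal G(x)\le Cx/v$.*

*(ii) If $T\ge C(K+R)/v^2$, every $R$-consistent policy has regret at least $cK/v$ on one of these instances.*

**Remark 2 (separation).** Fix $K$ and $v$, and let $T\to\infty$ with $Nv^2\ge C\log T$. HybCert has regret $O(\log T/v)$. Consistent policies that ignore the logs have regret $\Omega(K\log T/v)$, by Theorems 2 and 3 with no offline data. Bound (1) is $\Omega(K^2\log T/v)$, as shown in Appendix B.1.

**Remark 3 (dependence on $K$).** Take $v=K^{-2}$, $T=K^7$, $R=CK\log(KT)$, and $K$ and $N$ large. Part (ii) forces regret $cK^3$. By part (i), a bound of the form $\mathcal G(x)+CK^2$ then needs $x\ge cK$, although $\log T=O(\log K)$. Theorem 1(a) uses $x=O(K\log K)$ here.

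## 4 Conclusion

Under the conditions of Corollary 1, program (2) gives the optimal regret to first order, and its solution can require comparisons made only for calibration. Unlike HybUCB-AR, our algorithm uses the horizon. We do not address gap-free bounds, and the correct order of the second-order term remains open.

## A Notation

| Notation | Meaning |
|---|---|
| $\lVert y\rVert_w^2$ | $\sum_ew_ey_e^2$ |
| $H$, $H_S$ | sum of $1/\Delta_i$ over $i\ne1$, and over $i\in S\setminus\{1\}$ |
| $Q$ | offline noise $\frac12\sum_iN_i(\hat\nu_i-\nu_i)^2$ |
| $\hat J_w(\lambda)$ | estimated evidence $D_w(\theta,\lambda)+\hat I(\lambda)$ |

## B Detailed Comparisons with Earlier Work

### B.1 Comparison with He et al. (2025)

To our knowledge, (1) is the best previous instance-dependent bound for this setting. It uses $\omega_{i,j}=V_{i,j}+\sigma(\nu_i-\nu_j)-p_{i,j}$, where $V_{i,j}$ bounds the bias of a preference probability. Their upper bound accepts arbitrary valid $V_{i,j}$. We use per-arm bounds, as their lower bound does, and compare with pairwise bounds derived from them, as in their Lemma 2. Such bounds satisfy
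$$V_{i,j}\ge\sigma(\nu_i-\nu_j+V_i+V_j)-\sigma(\nu_i-\nu_j).$$

For the pair $\{1,i\}$ we read (1) with $\omega_{i,1}$, the orientation relevant to rejecting arm $i$. The last display gives $\Delta_i-\omega_{i,1}\le\tau_i/4$. For $i\in U$, therefore,
$$N_{1i}\Delta_i(\Delta_i-4\omega_{i,1})_+\le N_{1i}(\Delta_i-\omega_{i,1})_+^2\le\tfrac12\log(KT),$$
and this pair contributes at least $7\log(KT)/\Delta_i$ to (1). So the sum in Theorem 1(b) is at most a constant times the terms of (1) that involve arm 1.

In Proposition 1, any $i,j\notin\{1,a\}$ have $\omega_{i,j}\ge\sigma(2v)-\frac12\ge m_{ij}$. These pairs receive no saving, so (1) is $\Omega(K^2\log T/v)$.

### B.2 Comparison with Cheung and Lyu (2024) and Prevost et al. (2025, 2026)

These papers use absolute feedback in both phases. Cheung and Lyu developed the model with valid bias bounds, and Prevost et al. obtained exact leading constants. The form of the penalty $I$ comes from this line of work. There, playing the best arm reveals its level at no regret, so the problem separates over arms. A self-duel reveals nothing, which is why our problem has a calibration cost that couples the arms. Later work on Thompson sampling (Li et al., 2026) and linear models (Zhou et al., 2026) also uses absolute online feedback.

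### B.3 Comparison with Purely Online Methods

Komiyama et al. (2015) attain the optimal constant over Condorcet preference matrices, and Saha and Gaillard (2022) attain $O(H\log T)$. Theorem 1(b) essentially combines this known rate with offline screening.

Graves–Lai programs are attained in structured problems by Lattimore and Szepesvári (2017), Combes et al. (2017) and Dong and Ma (2023), and in finite time by Wagenmaker and Foster (2023). We borrow the pattern of estimating, planning and verifying from these works and from Karnin (2016). Their results do not include offline samples whose number grows with $T$. Our additional step is to bound the cost of learning the plan by $\mathcal G$ itself, even when the logs make $\mathcal G(\log T)$ much smaller than $H$ (Lemmas 1 and 6).

The survey uses inverse-gap sampling (Abe and Long, 1999), with an induction in the style of Simchi-Levi and Xu (2022). Test (3) is a split likelihood ratio (Wasserman et al., 2020), and the guard is successive elimination (Even-Dar et al., 2006).

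## C Proof of Theorem 1

If the horizon interrupts steps 4–6, we let them finish in the analysis. This can only increase the regret.

### C.1 Properties of the Program

Taylor's formula gives $d(a,b)=(b-a)^2\int_0^1(1-t)\sigma'(a+t(b-a))\,dt$. The integral is smooth, positive and at most $1/8$. Hence $d(a,b)\le(a-b)^2/8$ everywhere. On $[-2B,2B]^2$, we also have $d(a,b)\ge c(a-b)^2$, and $\sqrt d$ is $C$-Lipschitz.

Survey outputs satisfy $|\theta_e|\le2B$. Apply the Euclidean triangle inequality to the square roots of the summands of $J_w$ and $\hat J_w$. For $\lambda\in\Theta$, this gives
$$\sqrt{\hat J_w(\lambda)}\ge\sqrt{J_w(\lambda)}-C\|\theta-\mu\|_w-\sqrt Q.\tag{4}$$

Call an alternative *reduced* if $0\le\lambda_1-\lambda_j\le g_j$ for all $j$. A reduced alternative lies in $\Theta$, has $\lambda_i=\lambda_1$ for some $i\ne1$, and satisfies $|\lambda_e-\mu_e|\le C\Delta_e$.

**Lemma 1.** *$F(w)$ is the infimum of $J_w$ over reduced alternatives.*

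*Proof.* Let $\mu+y$ be an alternative. Put
$$t=\min_{j\ne1}\frac{g_j}{(y_j-y_1)_+}\in(0,1],\qquad\phi(z)=t\big(\max\{z,y_1\}-\max\{0,y_1\}\big),$$
and $\lambda'_j=\mu_j+\phi(y_j)$. Then $\lambda'_1-\lambda'_j=g_j-t(y_j-y_1)_+$, so $\lambda'$ is a reduced alternative.

The map $\phi$ is nondecreasing, 1-Lipschitz and fixes 0. Thus $\phi(y_j)$ lies between 0 and $y_j$, and $\phi(y_j)-\phi(y_k)$ lies between 0 and $y_j-y_k$. Each summand of $J_w(\mu+y)$ is a nonnegative convex function of some $y_j$ or $y_j-y_k$ that vanishes at 0. Hence $J_w(\lambda')\le J_w(\mu+y)$. ∎

**Lemma 2.** *The minimum in (2) is attained. The function $\mathcal G$ is nondecreasing and vanishes on $(-\infty,0]$. For $z\ge0$ and $t\ge1$,*
$$\mathcal G(x+z)\le\mathcal G(x)+CHz,\qquad t\,\mathcal G(x)\le\mathcal G(tx).$$

*Proof.* Adding $z/d(g_i,0)$ to every weight $w_{1i}$ raises $F$ by at least $z$ and costs at most $CHz$. This proves feasibility and the first inequality. The feasible set is closed and every $\Delta_e$ is positive, so the minimum exists. Since $I\ge0$, we have $F(w/t)\ge F(w)/t$, which gives the second inequality. The other claims follow from the definition. ∎

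### C.2 Good Event and High Probability Bounds

Hoeffding's inequality gives
$$\Pr\big(|\mathrm{Est}(j,r,n)-(\mu_j-\mu_r)|>\epsilon\big)\le2e^{-cn\epsilon^2}.\tag{5}$$
Draw the outcomes of the guard's duels in advance from a separate table. Let $\mathcal F_0$ be generated by this table and the logs. The good event $\mathcal E\in\mathcal F_0$ requires:

- $\sqrt{N_{1j}}\,[(\hat\nu_j-\nu_j)-(\hat\nu_1-\nu_1)]\le\sqrt{2\log(KT)}$ for every $j\neq1$;
- every estimate in every guard phase $k\le T$ has error at most $\epsilon_k$.

**Lemma 3.** *We have $\Pr(\mathcal E)\ge1-2/T$. On $\mathcal E$, we have $1\in S\subseteq U\cup\{1\}$, and the guard never removes arm 1. Moreover, each phase has regret at most $C$ times its charge, and the charges sum to at most $CH_S\log(KT)$.*

*Proof.* The left side of the first condition is 1-sub-Gaussian. The probability bound follows from this, (5) and a union bound.

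Since $\nu_j-V_j-\nu_1-V_1\le\mu_j-\mu_1\le0$, the first condition gives $1\in S$. For $j\notin U\cup\{1\}$, it gives $\sqrt{N_{1j}}(\hat\nu_1-V_1-\hat\nu_j-V_j)>\sqrt{2\log(KT)}$, so $j\notin S$.

By the second condition, phase $k$ keeps arm 1 and removes all arms with $g_i>4\epsilon_k$. So every arm active in phase $k$ has $g_i\le8\epsilon_k$, including when $k=1$. This bounds the regret of the phase. It also shows that arm $i\in S\setminus\{1\}$ contributes at most $16\log(KT)/g_i$ to the total charge. ∎

For one survey, let $Z$ be the least $z\ge1$ such that every estimate has squared error at most $z\gamma_l(\hat g_j+\gamma_l)$. Here $\hat g_j$ is evaluated before the relevant step $l$.

**Lemma 4.** *Given $\mathcal F_0$ and the history before the survey, $\mathbb E[Z\mathbf 1\{Z>1\}]\le\eta/8$. The survey has regret at most $CZ\beta/\gamma$, and $\Delta_e\le CZ\pi_e$ for every $e$. If $Z=1$, then*
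$$\Delta_e\le\pi_e\le\Delta_e+C\sqrt{\gamma(\Delta_e+\gamma)},\qquad(\theta_e-\mu_e)^2\le C\gamma\pi_e.\tag{6}$$

*Proof.* By (5), $\Pr(Z>z)\le2K\sum_{l\ge1}e^{-c\iota lz}\le4Ke^{-c\iota z}$ for $z\ge1$. Integration gives $\mathbb E[Z\mathbf 1\{Z>1\}]\le8Ke^{-c\iota}$. This is at most $\eta/8$ for large $C_0$, because $\eta\ge(1+\log T)^{-1/3}$.

We claim that before step $l$, and at the end with $l=0$,
$$g_j\le2\hat g_j+34Z\gamma_l,\qquad\hat g_j\le2g_j+34Z\gamma_l.\tag{7}$$
Initially this holds because $\hat g=0$ and $\gamma_n\ge B$. Assume it before step $l$, and put $\Gamma=Z\gamma_l$. The error for arm $j$ in this step is at most
$$\sqrt{\Gamma(2g_j+35\Gamma)}\le \tfrac14g_j+\tfrac{51}8\Gamma.$$
The new value $\hat g_j=\max_k(\theta_k-\theta_j)$ therefore lies between $\frac34g_j-\frac{51}4\Gamma$ and $\frac54g_j+\frac{51}4\Gamma$. Since $17\Gamma=34Z\gamma_{l-1}$, the claim follows.

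By (7), a duel of $j$ against the leader in step $l$ has regret at most $CZ(\hat g_j+\gamma_l)$. Rounding up the number of duels costs a constant factor, since $\hat g_j,\gamma_l\le2B$. The total regret is at most $\sum_lCZKl\iota/\gamma_l\le CZ\beta/\gamma$. Also, $\pi_e\ge\min\{1,\hat\Delta_e+\gamma\}$, so (7) gives $\Delta_e\le CZ\pi_e$.

Now let $Z=1$. The error bound for the last step gives $|\theta_e-\mu_e|\le C\sqrt{\gamma(\Delta_e+\gamma)}$. This also holds if $n=0$, since then $\gamma\ge B$. A maximizer $r$ of the final $\theta$ has $g_r\le34\gamma$. Hence $|\hat g_j-g_j|\le C\sqrt{\gamma(g_j+\gamma)}$, and so $|\hat\Delta_e-\Delta_e|\le C\sqrt{\gamma(\Delta_e+\gamma)}$.

By (7), $\hat\Delta_e+\gamma$ and $\Delta_e+\gamma$ are within a constant factor of each other. The first part of (6) follows for large $C_2$. For the second part, $(\theta_e-\mu_e)^2\le C\min\{1,\gamma(\hat\Delta_e+\gamma)\}\le C\gamma\pi_e$. ∎

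### C.3 Properties of Algorithm 1

Call an execution of step 6 *regular* if the survey of its epoch has $Z=1$.

**Lemma 5.** *(i) The probability that $1\in S$ and some test accepts an arm $r\ne1$ is at most $C/T$.*

*(ii) Given $\mathcal F_0$ and the preceding history, a regular execution passes its test with probability at least $1-\eta/8$.*

*Proof.* (i) A survey with $\gamma\le1/(8BT)$ takes at least $T$ rounds, so there are at most $C\Lambda$ epochs. Fix one of them. Let $X=\mathcal L(\theta)-\mathcal L(\mu)$ if it runs a test, and $X=0$ otherwise. Both $\theta$ and $w$ are fixed before the tested duels, so $\mathbb E[e^X\mid\mathcal F_0]=1$.

If $1\in S$ and $r\ne1$, then $\mu\in\Theta_r$. Since $\hat I(\mu)\le Q$, acceptance implies $X+Q\ge\Lambda$. Put $\alpha=1-1/\Lambda$. Markov's inequality, Jensen's inequality and Lemma 7 give
$$\Pr(X+Q\ge\Lambda)\le e^{-\alpha\Lambda}\,\mathbb E e^{\alpha Q}\le e^{1-\Lambda}\Lambda^{K/2}.$$
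The sum over epochs is at most $C(\Lambda e^{-\iota})^K/T$, and $\Lambda\le e^\iota$ for large $C_0$.

(ii) Let $Y_e$ count the wins of the first arm of $e$. Then
$$\mathcal L(\theta)-\mathcal L(\lambda)=D_w(\theta,\lambda)+\sum_e(\theta_e-\lambda_e)\big(Y_e-w_e\sigma(\theta_e)\big).$$
Over pairs with $w_e>0$, the variables $(Y_e-w_e\sigma(\mu_e))/\sqrt{w_e}$ are independent and centered, with variance at most $1/4$. Let $\Xi$ be the norm of their projection onto the subspace $\{(\sqrt{w_e}\,y_e)_e:y\in\mathbb R^K\}$. Then $\mathbb E\Xi^2\le K/4$, so $\Pr(\Xi^2>2\kappa)\le K/(8\kappa)\le\eta/8$.

The plan has price at most $2^m$, so (6) gives $\|\theta-\mu\|_w^2\le C\gamma2^m=C\kappa$. Suppose that $\Xi^2\le2\kappa$. Simultaneously for all $\lambda\in\Theta$, the last sum then has absolute value at most
$$\|\theta-\lambda\|_w\big(\Xi+\tfrac14\|\theta-\mu\|_w\big)\le C\sqrt{\kappa D_w(\theta,\lambda)}.$$
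The left side of (3) is thus at least $\sqrt{\hat J_w(\lambda)}\big(\sqrt{\hat J_w(\lambda)}-C\sqrt\kappa\big)$. On $\Theta_r$ we have $\sqrt{\hat J_w}\ge\sqrt\Lambda+C_3\sqrt\kappa$, so the test passes for large $C_3$. ∎

The next lemma shows that a cheap plan exists even when the survey has not resolved the small gaps. For a large constant $C_4$, put
$$x^*=\big((1+C_4\eta)\sqrt\Lambda+\sqrt Q\big)^2,\qquad P=\mathcal G(x^*)+K^2.$$

**Lemma 6.** *If $1\in S$, $Z=1$ and $2^m\ge P$, then epoch $m$ has a plan of price at most $P$.*

*Proof.* Let $w^*$ attain $\mathcal G(x^*)$, and set $w_e=w_e^*\Delta_e/\pi_e\le w_e^*$. The price of $w$ is exactly $\mathcal G(x^*)$, and $\gamma\mathcal G(x^*)\le\kappa$. By (6),
$$1-\Delta_e/\pi_e\le C\sqrt{\gamma/\Delta_e},$$
where for $\Delta_e<\gamma$ we use that the left side is at most 1.

Let $\lambda$ be reduced and put $d_e=d(\mu_e,\lambda_e)$, so that $\sqrt{d_e}\le C\Delta_e$. By Cauchy–Schwarz,
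$$J_{w^*}(\lambda)-J_w(\lambda)\le C\sum_ew_e^*\sqrt{\gamma\Delta_e}\sqrt{d_e}\le C\sqrt{\kappa J_{w^*}(\lambda)}.$$
Hence $\sqrt{J_w(\lambda)}\ge\sqrt{J_{w^*}(\lambda)}-C\sqrt\kappa$. By Lemma 1, $\sqrt{F(w)}\ge\sqrt{x^*}-C\sqrt\kappa$.

Every $\lambda\in\Theta_1$ is an alternative, and (6) gives $\|\theta-\mu\|_w^2\le C\kappa$. Using (4) and $\sqrt\kappa=\eta\sqrt\Lambda$, we get for large $C_4$
$$\sqrt{\hat J_w(\lambda)}\ge\sqrt{x^*}-C\sqrt\kappa-\sqrt Q\ge\sqrt{\Lambda_1}\qquad(\lambda\in\Theta_1).$$
Rounding $w$ up preserves this inequality. It adds at most $K^2$ to the price, because $\pi_e\le1$. ∎

### C.4 Proof of the Instance-Dependent Upper Bounds

By Lemmas 3 and 5(i), the event $\mathcal E^c$ and wrong commitments together contribute at most $C$ to the regret. It remains to bound the regret before commitment, given $\mathcal F_0$ and on $\mathcal E$. We use two facts.

- **Overhead.** Given that epoch $m$ is reached, its guard phases, its survey and any irregular execution have expected regret at most $C\eta2^m$. This follows from Lemmas 3 and 4, since $\beta/\gamma=\eta2^m$ and an executed plan has regret at most $CZ2^m$.
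- **Regular executions.** Each has regret at most its price. Each ends exploration with conditional probability at least $1-\eta/8$, and exploration ends only once. Their expected number is therefore at most $(1-\eta/8)^{-1}\le1+\eta$.

*Proof of (a).* Every regular execution has price at most $P$. This follows from step 5 if $2^m<P$, and from Lemma 6 otherwise.

By Lemmas 4–6, each reached epoch with $2^m\ge P$ is the last with conditional probability at least $3/4$. Therefore
$$\sum_m2^m\Pr(\text{epoch }m\text{ is reached}\mid\mathcal F_0)\le2P+2P\sum_{k\ge0}2^k4^{-k}=6P.$$
The two facts now give
$$\mathrm{Reg}(T)\le(1+C\eta)\,\mathbb E\,\mathcal G(x^*)+CK^2.$$

Put $b=(1+C_4\eta)\sqrt\Lambda$ and $q=K+2\log(H\Lambda)$. Since $q\ge1$, we have $x^*\le(b+\sqrt q)^2+C\Lambda(Q-q)_+$. Lemma 7 gives
$$\mathbb E(Q-q)_+\le2\,\mathbb Ee^{(Q-q)/2}\le2/(H\Lambda).$$
Applying both inequalities of Lemma 2, we obtain
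$$\mathrm{Reg}(T)\le\mathcal G\big((1+C\eta)(b+\sqrt q)^2\big)+CK^2 .$$
The level is at most $\Lambda+C(\eta\Lambda+\sqrt{q\Lambda}+q)$. Finally, use $\beta,q\le C\chi$, together with $\eta\Lambda=\beta^{1/3}\Lambda^{2/3}$ and $\sqrt{\chi\log T}\le\chi+\chi^{1/3}\log^{2/3}T$. ∎

*Proof of (b).* If $S=\{1\}$, the algorithm commits at once. Otherwise put $W=H_S\log(KT)$. The guard has regret at most $CW$. A survey occurs only if the guard has not finished, which requires $\eta2^m\le CW$. The total expected overhead is thus at most $CW$.

It remains to bound the price of a regular execution by $CW$. If $\beta\ge\log T$, then $\eta\ge2^{-1/3}$, and the price is at most $2^m\le CW$. Otherwise $\kappa\le\Lambda\le2\log T$. Let $g=\min_{i\in S\setminus\{1\}}g_i$, and let $c_0$ be a small constant.

- If $\gamma>c_0g$, the price is at most $2^m=\kappa/\gamma\le CW$.
- If $\gamma\le c_0g$, then (6) gives $\pi_{1i}\le Cg_i$ and $\theta_1-\theta_i\ge g_i/2$ for $i\in S\setminus\{1\}$. Arm 1, with weights $w_{1i}=\lceil\Lambda_1/d(\theta_1-\theta_i,0)\rceil$ on these pairs, is then a plan of price at most $CW$.

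Since $S\setminus\{1\}\subseteq U$, the bound follows. ∎

## D Proof of Theorem 2

Let $w_e$ be the expected number of duels of pair $e$. Then $\mathrm{Reg}(T)\ge\sum_e\Delta_ew_e\ge\mathcal G(F(w))$. It suffices to bound $F(w)$ from below, and we may assume $F(w)\le\log T$. Consistency gives $\sum_ew_e\le2R/\Delta_{\min}^2$.

Choose a reduced $\lambda$ with $J_w(\lambda)\le F(w)+1$. For some $i\ne1$ we have $z:=\lambda_1=\lambda_i=\max_j\lambda_j$. Put $h=\rho/(4\sqrt R)$. We move $\lambda$ to a vector $\lambda'$ in which arm $i$ leads by at least $h$.

**Case 1: $\rho\le(1+\max_jN_j)^{-1/2}$.** Raise $\lambda_i$ by $h$. This raises $\sqrt I$ by at most $h\sqrt{N_i/2}\le1$.

**Case 2: $\rho\le\rho_0$.** At most one arm has an endpoint in $(z-\rho/2,z+\rho/2)$; call it exceptional. For any other arm $j$, the function $t\mapsto(|t-\nu_j|-V_j)_+$ is either identically zero on $[z-h,z+h]$ or at least $\rho/4$ there. A move of length at most $h$ within this interval multiplies it by at most $1+R^{-1/2}$. If $i$ is not exceptional, raise $\lambda_i$ by $h$. Otherwise replace $\lambda_j$ by $\min\{\lambda_j,z-h\}$ for all $j\ne i$.

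In both cases $\lambda'\in\Theta$ and $I(\lambda')\le I(\lambda)+C\sqrt{\log T}$. Also $\|\lambda'-\lambda\|_w^2\le h^2\sum_ew_e\le1$, so $\sqrt{D_w(\mu,\cdot)}$ increases by at most $C$. Hence
$$J_w(\lambda')\le F(w)+C\sqrt{\log T}.\tag{8}$$

Consider the Gaussian instance with utilities $\lambda'$ whose $j$-th offline mean is the point of $[\lambda'_j-V_j,\lambda'_j+V_j]$ nearest to $\nu_j$. It obeys the bias bounds, and its smallest preference gap is at least $ch$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the full history under the original and new instances. By Lemma 8, $\mathrm{KL}(\mathbb P,\mathbb P')=J_w(\lambda')$.

Let $E$ be the event that $(1,1)$ is played at least $T/2$ times. Consistency on the two instances gives
$$\mathbb P(E^c)+\mathbb P'(E)\le\frac{4R}{T\Delta_{\min}^2}+\frac{CR}{Th^2}\le\frac{CR^2}{T\rho^2}.$$
Lemma 8 now yields $J_w(\lambda')\ge\log T-2\log(R/\rho)-C$. Together with (8), this proves the theorem. ∎

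## E Proofs of Theorem 3 and Proposition 1

### E.1 Proof of Theorem 3

For $\lambda=\mu+y$, arm $j$ contributes $\frac12N_j[(y_j-\omega_j^+)_+^2+(-y_j-\omega_j^-)_+^2]$ to $I(\lambda)$.

**Upper bound.** Lemma 2 gives $\mathcal G(x)\le C\sum_{i\ne1}x/g_i$. Now fix $s$ and a feasible vector $n$ for $\mathrm{Cal}(s,3x)$, and put $M_j=N_j(g_j-\omega_j^+-s)_+^2$. Use only the weights
$$w_{1j}=C\big(n_j+(3x-M_j)_+/g_j^2\big),\qquad j\ne1,$$
where $C$ is large enough that $Cd(a,b)\ge(a-b)^2$ on $[-B,B]^2$. Their cost is at most a constant times $\sum_jg_jn_j+\mathrm{Res}(s,3x)$.

Take a reduced alternative $\mu+y$, with $y_i-y_1=g_i$ for some $i\ne1$.

- If $y_1>-s$, then $y_i>g_i-s$, and $J_w\ge(3x-M_i)_++M_i/2\ge x$.
- If $y_1\le-s$, then $(s-\omega_j^-)_+\le|y_j-y_1|+(-y_j-\omega_j^-)_+$ for every $j$. Since $n_j\le N_j$ and $a^2+b^2/2\ge(a+b)^2/3$, we get $J_w\ge\frac13\sum_jn_j(s-\omega_j^-)_+^2\ge x$.

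Thus $F(w)\ge x$ by Lemma 1.

**Lower bound.** Suppose $F(w)\ge x$, and put $W_j=\sum_{e\ni j}w_e$. The cost of $w$ is at least $c\sum_jg_jW_j$. Set $n_1=N_1$ and $n_j=\min\{N_j,W_j\}$ for $j\ne1$. Choose $s$ with $\sum_jn_j(s-\omega_j^-)_+^2=x$, or take $s=\infty$ if $n=0$.

Fix $i\ne1$ and put $t=\min\{s,g_i\}$. Set $y_1=-t$ and $y_i=g_i-t$. For other $j$, set $y_j=-t$ if $N_j\le W_j$, and $y_j=-\min\{t,\omega_j^-\}$ otherwise. Then $\mu+y$ is an alternative. Since $y_j\ge y_1$ for all $j$,
$$D_w(\mu,\mu+y)\le\tfrac18\sum_jW_j(y_j-y_1)^2.$$
Each $j\ne i$ contributes at most $\frac12n_j(t-\omega_j^-)_+^2$ to this bound and to $I$ together. Hence
$$x\le J_w(\mu+y)\le\tfrac12x+\tfrac18W_ig_i^2+\tfrac12N_i(g_i-\omega_i^+-s)_+^2 .$$
Rearranging and summing over $i$ gives $\sum_ig_iW_i\ge4\,\mathrm{Res}(s,x)$, where $\mathrm{Res}(\infty,x)=\sum_{i\ne1}x/g_i$. For finite $s$, we also have $\sum_jg_jW_j\ge\sum_jg_jn_j\ge\mathrm{Cal}(s,x)$. So the cost is at least $c\,\Phi(x)$. ∎

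### E.2 Proof of Proposition 1

(i) We have $\omega_a^-=0$, and $\omega_j^+=0$ for $j\notin\{1,a\}$. Take $s=v/2$ and $n_a=12x/v^2\le N$. Then $\mathrm{Cal}(s,3x)\le36x/v$ and $\mathrm{Res}(s,3x)\le x/v$. Apply Theorem 3.

(ii) Let $\mu^a$ be the stated instance, and let $\mu^0=(2v,v,\dots,v)$. Let $\lambda^a$ have first coordinate 0, coordinate $a$ equal to $v$, and all others equal to $-v$. All three are compatible with the same law of the logs. Relative to $\mu^0$, both $\mu^a$ and $\lambda^a$ change only the duels involving $a$, and they shift those logits by $\pm2v$.

Put $M=\lfloor(K-1)/(8v^2)\rfloor\ge cK/v^2$. Let $E$ be the event that at least $M$ rounds use a pair other than $(1,1)$. Stop the history after the $M$-th such round, or at time $T$.

Under $\mu^0$, some $a\ge2$ appears in at most $2M/(K-1)$ rounds of the stopped history in expectation. The stopped divergences from $\mu^0$ to $\mu^a$ and to $\lambda^a$ are then at most
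$$\frac{2M}{K-1}\cdot\frac{(2v)^2}8\le\frac18 .$$
By Lemma 8, the probabilities of $E$ under $\mu^a$ and $\lambda^a$ are each within $1/4$ of its probability under $\mu^0$.

Suppose $\Pr_{\mu^0}(E)<1/2$. Then the regret on $\lambda^a$ is at least $cv(T-M)$. This contradicts $R$-consistency when $T\ge C(K+R)/v^2$. Hence $\Pr_{\mu^a}(E)\ge1/4$, and the regret on $\mu^a$ is at least $cMv\ge cK/v$. ∎

## F Useful Lemmas

**Lemma 7.** *For $0\le\alpha<1$, $\mathbb Ee^{\alpha Q}\le(1-\alpha)^{-K/2}$.*

*Proof.* Let $\xi$ be centered and 1-sub-Gaussian, and let $\zeta$ be an independent standard normal variable. Then
$$\mathbb Ee^{\alpha\xi^2/2}=\mathbb Ee^{\sqrt\alpha\,\zeta\xi}\le\mathbb Ee^{\alpha\zeta^2/2}=(1-\alpha)^{-1/2}.$$
Apply this to the independent variables $\sqrt{N_i}(\hat\nu_i-\nu_i)$. ∎

**Lemma 8** (Lattimore and Szepesvári, 2020, Chapters 14–15). *For probability laws $\mathbb P,\mathbb P'$ and an event $E$,*
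$$\mathbb P(E^c)+\mathbb P'(E)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')},\qquad|\mathbb P(E)-\mathbb P'(E)|\le\sqrt{\mathrm{KL}(\mathbb P,\mathbb P')/2}.$$
*Suppose the laws describe one policy in two bandit environments up to a bounded stopping time. Then $\mathrm{KL}(\mathbb P,\mathbb P')$ is the sum, over actions, of the expected number of observations under $\mathbb P$ times the divergence of one observation.*

We apply the last statement by treating the offline samples as forced initial observations.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- W. C. Cheung and L. Lyu. Leveraging (biased) information: Multi-armed bandits with offline data. ICML, 2024.
- R. Combes, S. Magureanu and A. Proutière. Minimal exploration in structured stochastic bandits. NeurIPS, 2017.
- K. Dong and T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. ICLR, 2023.
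- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
- T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM J. Control Optim., 1997.
- Q. He, M. Wang, X. Liu, Z. Wang and F. Kong. Learning across the gap: Hybrid multi-armed bandits with heterogeneous offline and online data. NeurIPS, 2025.
- Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.
- J. Komiyama, J. Honda, H. Kashima and H. Nakagawa. Regret lower bound and optimal algorithm in dueling bandit problem. COLT, 2015.
- T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- B. Li, Y. Fu, W. Chen and F. Kong. Sample-mean anchored Thompson sampling for offline-to-online learning with distribution shift. arXiv:2605.10289, 2026.
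- A. Prevost, T. Mathieu and O.-A. Maillard. Asymptotically optimal problem-dependent bandit policies for transfer learning. arXiv:2509.19098, 2025.
- A. Prevost, T. Mathieu, W. Radji and O.-A. Maillard. Transfer learning in bandits from unknown adaptive policies: Problem-dependent lower and upper bounds. arXiv:2610.21582, 2026.
- A. Saha and P. Gaillard. Versatile dueling bandits: Best-of-both-world analyses for online learning from preferences. ICML, 2022.
- D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. Math. Oper. Res., 2022.
- A. Wagenmaker and D. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. COLT, 2023.
- L. Wasserman, A. Ramdas and S. Balakrishnan. Universal inference. PNAS, 2020.
- K. Zhou, Z. Wu, B. Li, W. Chen and F. Kong. Hybrid linear bandits with biased offline data. arXiv:2612.40103, 2026.
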